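# Why the Shape of the Curve Matters: Recovering Almost All Related Term Pairs under an Unknown Monotone Filter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bast and Majumdar observed that related terms can be recognized from the way their latent semantic indexing score changes with the dimension. We study this observation in a model where the co-occurrence matrix of $m$ terms is $f(S)$. Here $S$ is the weighted graph of directly related terms, and $f$ is an unknown increasing function. For the exact matrix, we show that the curve of scores keeps one sign precisely when the two terms are related in every graph that explains the matrix. This test recovers every forest.

Our main result concerns arbitrary graphs, with no condition on degrees, cycles or spectral gaps. Suppose that $\|S\|\le1$, that $f(0)$ is bounded and the slopes of $f$ lie between two positive constants, that there are sufficiently many edges, and that their weights are independent with densities at most $1/\sigma$. Then $O(\sigma^{-2}\log m)$ Gaussian documents suffice to recover the graph up to any fixed fraction of its edges. In the worst case this order is necessary even when $f$ is known. The algorithm takes time polynomial in $m$ and $1/\sigma$ when the entries of $S$ are of order $\sigma$. The same model contains collections on which every fixed dimension fails for most related pairs.

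**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Algorithms, Theory

**Keywords:** Latent Semantic Indexing, Curve of Relatedness Scores, Network Deconvolution, Smoothed Analysis

## 1. INTRODUCTION

Latent semantic indexing (LSI) [6] projects documents onto the $k$ leading eigenvectors of a term co-occurrence matrix. The classical explanations of its success [15] [1] assume a collection that is close to having rank $k$. Bast and Majumdar [2] objected that real collections single out no such $k$. They viewed the entries of the projection as relatedness scores and followed each score as $k$ varies. Related terms produced a smooth hump, and unrelated terms a zig-zag. Their algorithm TN accepts a pair if its curve stays positive up to a certain dimension, and in their experiments it beat the fixed-dimension methods.

Their analysis covers terms with identical co-occurrence patterns, terms in different connected components, and perturbations smaller than a spectral gap. This leaves open the question behind their work. Terms also co-occur because chains of other terms connect them [11]. Can spectral information separate direct relations from indirect ones if we do not know how relatedness spreads along chains? If so, how many documents does it take?

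We model the direct relations by a symmetric matrix $S$, the *thesaurus*, and the co-occurrence matrix by $C=f(S)$, with an unknown increasing *filter* $f$. The curves do not depend on $f$. We prove that the curve of an unrelated pair vanishes or changes sign, and that the area under any curve is controlled by an effective conductance. It follows that the signs of the exact curves identify $G$, the graph of $S$, whenever it is a forest (Theorem 1).

On short cycles a related pair can also change sign, and some weighting of the dimensions then cancels its score. Our central observation is that, once the edge weights are random, a weighting is extremely unlikely to cancel many related pairs *at the same time* (Theorem 2). This holds in every graph. The sparsest explanation of the data must therefore have nearly the right edges.

This leads to the main result (Theorem 3). Let $G$ be any graph with $N\ge m/2$ edges, whose weights are independent with densities at most $1/\sigma$. Assume $\|S\|\le1$ and $|S|_F\le L\sigma\sqrt N$. Let $f$ have slopes in $[1/K,K]$ and $|f(0)|\le K$. If $N$ exceeds a constant times $K^6L\delta^{-3}\log(2/\sigma)$, then

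$$O\big(K^{12}\,\delta^{-4}\,\sigma^{-2}\log m\big)$$

Gaussian documents suffice to classify all but $\delta N$ term pairs correctly, with high probability. For fixed $K$, $L$ and $\delta$ the running time is polynomial in $m$ and $1/\sigma$.

The order $\sigma^{-2}\log m$ is needed in the worst case even for a known filter (Theorem 4). For fixed $K\ge2$ and $\delta\le1/2$, not knowing the filter thus costs only a constant factor. We also show that no fixed dimension can replace the algorithm, and that the randomness of the weights cannot be dropped (Section 6).

Recovering $S$ from $f(S)$ has been studied outside retrieval. For known $f$ it includes network deconvolution [8] and Gaussian graphical models, where optimal sample sizes for exact recovery are known [22] [13]. The problem with unknown $f$, and the idea of seeking a sparse matrix with the observed eigenvectors, are due to Segarra et al. [20], Pasdeloup et al. [16] and De Castro et al. [5]. The guarantees of [20] and [14] assume rank and dual certificate conditions on the unknown matrix. The support recovery bound of [5] assumes identifiability and involves a separation constant that depends on the instance. Liu et al. [12] prove convergence to the solutions of a convex program, which need not be the true graph. None of these results bounds the sample size for arbitrary graphs. Ours does so with no condition of these kinds. In exchange it requires a monotone regular filter and random weights, and it permits a small fraction of errors.

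## 2. VIEWING CO-OCCURRENCE AS A FILTERED THESAURUS

Unless stated otherwise, matrices are real, symmetric and $m\times m$. We write $\langle X,Y\rangle=\operatorname{tr}XY$, and use $|X|_F$ for the Frobenius norm and $\|X\|$ for the spectral norm. The matrix $h(X)$ is obtained by applying $h$ to the eigenvalues of $X$. The *slopes* of $h$ are the quotients $(h(x)-h(y))/(x-y)$ for $x\ne y$.

**DEFINITION 1.** *A* thesaurus *is a matrix $S=(s_{ij})$. Distinct terms $i,j$ are* related *if $s_{ij}\ne0$. The related pairs are the edges of a graph $G$, and $N$ is their number. A* filter *is a strictly increasing function $f:\mathbb R\to\mathbb R$. It is* $K$-regular *if its slopes lie in $[1/K,K]$ and $|f(0)|\le K$.*

The weights may have either sign, and the diagonal of $S$ is arbitrary. Our model is $C=f(S)$. If $f$ is a power series, its coefficients say how much the chains of each length contribute to co-occurrence. For example, Kandola et al. [9] model term similarity by $(1-ax)^{-1}$ and by $e^{ax}$. When $\|S\|\le1$, only the values of $f$ on $[-1,1]$ matter, and regularity needs to be checked only there.

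Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $S$, and let the columns of $U=(u_{il})$ be corresponding orthonormal eigenvectors. Since $f$ is increasing, these are also the eigenvectors of $C$, in the same order. If $C$ is proportional to $AA^T$ for a term-document matrix $A$, they are the left singular vectors used by LSI.

**DEFINITION 2.** *The* curve *of two distinct terms $i,j$ is, as in [2],*

$$k\mapsto p_k(i,j)=\sum_{l\le k}u_{il}u_{jl},$$

*taken at the dimensions $k<m$ with $\theta_k>\theta_{k+1}$. It is* one-sided *if it is not identically zero and does not take both signs.*

Put $F_{ij}(t)=p_k(i,j)$ for $\theta_{k+1}<t\le\theta_k$, and $F_{ij}(t)=0$ elsewhere. Since $p_m(i,j)=0$, summation by parts gives

$$h(S)_{ij}=\sum_{k<m}\big(h(\theta_k)-h(\theta_{k+1})\big)\,p_k(i,j)=\int h'(t)F_{ij}(t)\,dt, \tag{1}$$

where the last form requires $h$ to be locally Lipschitz. Both the co-occurrence $c_{ij}$ and the direct relatedness $s_{ij}$ are thus positively weighted areas under the same curve. The weights that produce $s_{ij}$ are unknown to us.

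We will often use the following standard fact; see [10] for part (b).

**LEMMA 1.** *For all matrices $X,Y$:*

*(a) if the slopes of $h$ are at least $\alpha$, then $\langle h(X)-h(Y),X-Y\rangle\ge\alpha|X-Y|_F^2$;*

*(b) if they are at most $\alpha$ in absolute value, then $|h(X)-h(Y)|_F\le\alpha|X-Y|_F$.*

PROOF. If $Xu=xu$ and $Yv=yv$, then $u^T(X-Y)v=(x-y)u^Tv$ and $u^T(h(X)-h(Y))v=(h(x)-h(y))u^Tv$. Compute the inner product and the norms by letting $u$ and $v$ run through orthonormal eigenbases. □

## 3. THE MATHEMATICS OF THE CURVES

### 3.1 Unrelated terms

The first lemma explains the zig-zags, and says what a sign test certifies. Its part (a) is a moment argument familiar from solid state physics [7].

**LEMMA 2.** *(a) If $i$ and $j$ have distance $d$ in $G$, their curve is identically zero or changes sign at least $d-1$ times.*

*(b) The curve of $i,j$ is one-sided if and only if $i,j$ are related in every thesaurus $S'$ for which $C=g(S')$ holds with some filter $g$.*

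PROOF. (a) Suppose that $F_{ij}$ is nonzero and has at most $d-2$ sign changes. Choose a polynomial $h'$ with one simple root at each sign change and no other roots, such that $h'F_{ij}\ge0$. Then $h(S)_{ij}>0$ by (1). But $h$ has degree less than $d$, so $h(S)_{ij}=0$.

(b) The thesauri in question are exactly the matrices $h(S)$ with $h$ strictly increasing. As $h$ varies, the weights in (1) at the dimensions with $\theta_k>\theta_{k+1}$ range over all positive tuples. All these weighted sums are nonzero exactly when the curve is one-sided. □

### 3.2 Related terms

Regard $G$ as an electrical network with conductances $s_{ab}^2$. The effective conductance between $i$ and $j$ is

$$\Gamma_{ij}=\min\Big\{\sum_{\text{edges }ab}s_{ab}^2(z_a-z_b)^2\;:\;z\in\mathbb R^m,\ z_i=1,\ z_j=0\Big\}.$$

**THEOREM 1.** *Let $S$ be any thesaurus and $i\ne j$.*

*(a) $\int F_{ij}=s_{ij}$ and $\int|F_{ij}|\le\sqrt{\Gamma_{ij}}$.*

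*(b) An edge on no cycle has a one-sided curve, with the sign of its weight. Hence, if $G$ is a forest, two terms are related if and only if their curve is one-sided.*

*(c) Let $\|S\|\le1$ and let $r\ge1$ be an integer. If the edge $ij$ is on no cycle of length at most $r+2$, the part of $F_{ij}$ with sign opposite to $s_{ij}$ has area at most $12/r$.*

PROOF. (a) The identity is (1) with $h(x)=x$. For the inequality, choose $h$ with $h'=\operatorname{sign}F_{ij}$, so that $h(S)_{ij}=\int|F_{ij}|$. Let $Z=\operatorname{diag}(z)$. In the eigenbasis of $S$, the matrices $Zh(S)-h(S)Z$ and $ZS-SZ$ arise from $Z$ by multiplying entry $(k,l)$ by $h(\theta_l)-h(\theta_k)$ and by $\theta_l-\theta_k$, respectively. Since $h$ is 1-Lipschitz, the Frobenius norm of the first is at most that of the second. In the standard basis this reads

$$\sum_{a<b}h(S)_{ab}^2(z_a-z_b)^2\le\sum_{a<b}s_{ab}^2(z_a-z_b)^2 .$$

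Keep only the pair $i,j$ on the left, and minimize over $z$.

(b) Let $z$ be the indicator of the component of $i$ after the edge is deleted. This shows $\Gamma_{ij}\le s_{ij}^2$. Hence $\int|F_{ij}|\le|\int F_{ij}|$, so $F_{ij}$ has one sign. The statement about forests now follows from Lemma 2.

(c) Let $V_i$ and $V_j$ be the balls of radius $r/2$ around $i$ and $j$ in $G$ with the edge $ij$ deleted. By assumption they are disjoint, and no other edge joins them. So $ij$ is on no cycle in the principal submatrix $S'$ on $V_i\cup V_j$, and $\|S'\|\le1$. Every walk of length at most $r$ from $i$ to $j$ stays in $V_i\cup V_j$. Hence $q(S)_{ij}=q(S')_{ij}$ for all polynomials $q$ of degree at most $r$.

By Jackson's theorem [17], every 1-Lipschitz function $h$ on $[-1,1]$ is uniformly within $6/r$ of such a polynomial. Therefore $|h(S)_{ij}-h(S')_{ij}|\le12/r$. Let $h'$ be the indicator of the set where $s_{ij}F_{ij}<0$. Then $\operatorname{sign}(s_{ij})\,h(S)_{ij}$ is minus the area in question, while $\operatorname{sign}(s_{ij})\,h(S')_{ij}\ge0$ by (b) and (1). □

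Testing for one-sidedness is an idealized form of TN: it uses all dimensions, allows zeros, and accepts either sign. By Lemma 2 it makes no false claims on the exact matrix, for any thesaurus and any filter. By Theorem 1 it misses nothing on a forest.

### 3.3 Adding random weights

Groups of synonyms create many short cycles, and on these a test of one pair at a time can fail. We therefore consider all related pairs together. We let the weights be random, in the spirit of smoothed analysis [21], while the graph remains arbitrary.

**DEFINITION 3.** *A random thesaurus with a fixed graph and a fixed diagonal is* $\sigma$-smooth *if its edge weights are independent and each has a density bounded by $1/\sigma$.*

For example, each weight may be uniform in its own arbitrarily chosen interval of length $\sigma$.

**THEOREM 2.** *Let $S$ be $\sigma$-smooth on any graph with $N\ge1$ edges. Let $h$ be a fixed function with slopes at least $\alpha>0$, and let $0<\eta\le1$. With probability at least $1-e^{-2\eta N}$, fewer than $\eta N$ related pairs satisfy $|h(S)_{ij}|\le\alpha\eta\sigma/50$.*

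PROOF. Put $\tau=\alpha\eta\sigma/50$ and $q=\lceil\eta N\rceil$. Fix a set $Q$ of $q$ edges and condition on all other weights. Let $\Phi:\mathbb R^Q\to\mathbb R^Q$ map the weights on $Q$ to the entries of $h(S)$ on $Q$. Two choices $s,s'$ of these weights give matrices that differ only on $Q$. Lemma 1(a) therefore yields

$$(\Phi(s)-\Phi(s'))^T(s-s')\ge\alpha|s-s'|^2 .$$

So $\Phi$ is injective, and its inverse is $(1/\alpha)$-Lipschitz. The preimage of the cube $[-\tau,\tau]^Q$ thus has volume at most $(2\tau/\alpha)^q$. Its probability is at most $(2\tau/(\alpha\sigma))^q=(\eta/25)^q$.

There are at most $(eN/q)^q\le(e/\eta)^q$ choices of $Q$. The failure probability is therefore at most $(e/25)^q\le e^{-2\eta N}$. □

The failure probability is small enough to treat exponentially many weightings at once. The next section exploits this.

## 4. A DIMENSIONLESS ALGORITHM

### 4.1 Documents and candidate filters

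We need only the following property of the observed co-occurrences.

**DEFINITION 4.** *A random matrix $\hat C$ is an* estimate of $C$ of size $n$ *if, for every matrix $B$ and every $t>0$,*

$$\Pr\Big(|\langle B,\hat C-C\rangle|>|B|_F\sqrt{t/n}+\|B\|\,t/n\Big)\le2e^{-t}.$$

Both dense documents and very short ones provide such estimates.

**LEMMA 3.** *Let $\|C\|\le\Lambda$, where $\Lambda\ge1$. The following are estimates of size $n$:*

*(a) if $C$ is positive semidefinite, the average of $xx^T$ over $n'\ge4\Lambda^2n$ independent centered Gaussian documents $x$ with covariance $C$;*

*(b) if the entries of $C$ are nonnegative and sum to $m$, the average of $\frac m2(e_ie_j^T+e_je_i^T)$ over $n'\ge2\Lambda mn$ independent two-term documents $(i,j)$, drawn with probabilities $c_{ij}/m$.*

PROOF. We use two standard tail bounds [3, Chapter 2].

(a) For independent standard Gaussians $g_l$, the sum $\sum a_l(g_l^2-1)$ exceeds $2|a|_2\sqrt t+2|a|_\infty t$ in absolute value with probability at most $2e^{-t}$. Diagonalizing $C^{1/2}BC^{1/2}$ writes $\langle B,\hat C-C\rangle$ as such a sum, with $|a|_2\le\Lambda|B|_F/\sqrt{n'}$ and $|a|_\infty\le\Lambda\|B\|/n'$.

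(b) Consider the mean of $n'$ independent centered variables with variance at most $v$ and absolute value at most $w$. By Bernstein's inequality, it exceeds $\sqrt{2vt/n'}+wt/(3n')$ in absolute value with probability at most $2e^{-t}$. For the centered version of $mb_{ij}$ we may take $v=m\Lambda|B|_F^2$ and $w=2m\|B\|$. □

In case (b) it is enough that an average term occurs $O(\Lambda n)$ times. Next we replace the regular filters by a finite family.

**LEMMA 4.** *Let $K\ge1$, $0<\sigma\le1$, $0<\varepsilon\le1/100$ and $M=(3K/\varepsilon)\ln(2/\sigma)$. There is an explicit family $\mathcal F$ of at most $e^M$ filters, all $K$-regular, such that for every $K$-regular $f$ some $\varphi\in\mathcal F$ satisfies*

$$|f(x)-\varphi(x)|\le\varepsilon(|x|+\sigma)\qquad\text{for }|x|\le1.$$

PROOF. Define $x_t$ by $x_t+\sigma=\sigma(1+\varepsilon/K)^t$, and let $J$ be the first index with $x_J\ge1$. Then $J\le1+(2K/\varepsilon)\ln(2/\sigma)$. The members of $\mathcal F$ are continuous and piecewise linear, with nodes $\pm x_0,\dots,\pm x_J$. Their value at $0$ is a multiple of $\varepsilon\sigma$ in $[-K,K]$. Their slope is $K$ or $1/K$ between consecutive nodes, and $1$ outside. There are at most $(3K/(\varepsilon\sigma))\,4^J\le e^M$ of them.

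Choose $\varphi(0)$ within $\varepsilon\sigma$ of $f(0)$. On $[x_t,x_{t+1}]$ use slope $K$ if $\varphi(x_t)\le f(x_t)$, and slope $1/K$ otherwise. On this interval $\varphi-f$ is monotone and moves against its initial sign. It changes by at most $K(x_{t+1}-x_t)=\varepsilon(x_t+\sigma)$. By induction its absolute value there is at most $\varepsilon(x_t+\sigma)$. The negative half-line is symmetric. □

### 4.2 Algorithm TF

The algorithm tries all filters in $\mathcal F$. It is given two independent estimates $\hat C$ and $\hat C'$, for instance from two halves of the collection, and numbers $K\ge1$, $0<\delta\le1$, $0<\sigma\le1$ and $1\le L\le2/\sigma$. Put

$$\eta=\frac\delta{10},\quad \tau=\frac{\eta\sigma}{50K^2},\quad \gamma=\frac{\tau^2}{4K^2},\quad \beta=\frac{\tau\sqrt\eta}{8K^2},\quad \lambda=\frac{\beta\sqrt\eta}{5K},\quad \varepsilon=\frac{\lambda}{3L\sigma}.$$

With $\mathcal F$ and $M$ from Lemma 4, this gives

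$$\lambda=\frac{\eta^2\sigma}{2000K^5},\qquad M=18000\,K^6L\,\eta^{-2}\ln(2/\sigma).$$

Let $\operatorname{soft}$ move every entry of a matrix towards zero by $\lambda/K$, stopping at zero.

1. For each $\varphi\in\mathcal F$, start with $X=0$ and repeat the following step $\lceil K^2\ln(L\sigma/\lambda)\rceil$ times:
$$X\leftarrow\operatorname{soft}\big(X+(\hat C-\varphi(X))/K\big).$$
2. In each result, set to zero the off-diagonal entries of absolute value at most $\beta$. Call this matrix $T_\varphi$, and let $N_\varphi$ be the number of its edges.
3. Choose the $\varphi$ that minimizes $|\varphi(T_\varphi)-\hat C'|_F^2+\gamma N_\varphi$. Output the graph of $T_\varphi$.

Without the shrinkage, Step 1 would converge to $\varphi^{-1}(\hat C)$. By (1), the off-diagonal entries of that matrix are weighted areas under the observed curves. So TF uses all dimensions and lets the collection decide how to weight them.

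**THEOREM 3.** *Let $S$ be $\sigma$-smooth on an arbitrary graph with $N\ge\max(m/2,\ 2M/\eta)$ edges. With probability at least $1-e^{-\eta N}$, the matrix $S$ has the following property.*

*Suppose that $\|S\|\le1$ and $|S|_F\le L\sigma\sqrt N$. Let $f$ be any $K$-regular filter, and let $C$ be any matrix with $|C-f(S)|_F\le\lambda\sqrt N$. Let $\hat C,\hat C'$ be independent estimates of $C$ of size $n\ge16\lambda^{-2}\ln m$. Then, with probability at least $1-4/m$, the output of TF differs from $G$ in at most $\delta N$ pairs.*

For $C=f(S)$ we have $\|C\|\le2K$, so Lemma 3(a) gives the number of documents stated in the introduction. With $L=2/\sigma$, the condition on $|S|_F$ follows from $\|S\|\le1$.

PROOF. We first fix the event for $S$. We then show that one candidate is good, and finally that every candidate that does at least as well in Step 3 is nearly correct.

*The event for $S$.* For $\varphi,\psi\in\mathcal F$, the function $h=\varphi^{-1}\circ\psi$ has slopes at least $K^{-2}$. Apply Theorem 2 to these at most $e^{2M}\le e^{\eta N}$ functions. With probability at least $1-e^{-\eta N}$,

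$$\text{for each such } h,\ \text{fewer than }\eta N\text{ edges have }|h(S)_{ij}|\le\tau. \tag{2}$$

Fix an $S$ with this property, and let $f$ and $C$ be as in the statement.

*A good candidate.* Let $\psi\in\mathcal F$ approximate $f$ as in Lemma 4. Since $m\le2N$,

$$|f(S)-\psi(S)|_F\le\varepsilon(|S|_F+\sigma\sqrt m)\le3\varepsilon L\sigma\sqrt N=\lambda\sqrt N .$$

Hence $|C-\psi(S)|_F\le2\lambda\sqrt N$.

Apply Definition 4 to the matrices $(e_ie_j^T+e_je_i^T)/2$, with $t=3\ln m$. With probability at least $1-2/m$, every entry of $\hat C-C$ is at most $\lambda$ in absolute value. Assume this, and put $W=S+(\hat C-C)/K$. Then $\operatorname{soft}(W)$ vanishes wherever $S$ does. On the other entries, at most $2N+m\le4N$ in number, it is within $2\lambda/K$ of $S$. So $|\operatorname{soft}(W)-S|_F\le4\lambda\sqrt N/K$.

The function $R(x)=x-\psi(x)/K$ has slopes in $[0,1-K^{-2}]$. In the iteration for $\psi$, the argument of $\operatorname{soft}$ equals

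$$W+R(X)-R(S)+(C-\psi(S))/K .$$

The map $\operatorname{soft}$ does not increase Frobenius distances. By Lemma 1(b), the next iterate $X^+$ therefore satisfies

$$|X^+-S|_F\le(1-K^{-2})\,|X-S|_F+6\lambda\sqrt N/K .$$

The initial error is at most $L\sigma\sqrt N$. After the prescribed number of steps,

$$|X-S|_F\le\lambda\sqrt N+6K\lambda\sqrt N\le7K\lambda\sqrt N\le\beta\sqrt{2\eta N}.$$

Each unrelated pair that survives Step 2 contributes more than $2\beta^2$ to $|X-S|_F^2$. Thus

$$N_\psi\le(1+\eta)N. \tag{3}$$

Step 2 increases the error of an entry by at most $\beta$ on the edges of $G$, and does not increase it elsewhere. Hence $|T_\psi-S|_F\le\beta\sqrt{2\eta N}+\beta\sqrt{2N}\le2\beta\sqrt N$. Write $Y_\varphi=\varphi(T_\varphi)$ and $\Delta=3K\beta\sqrt N$. By Lemma 1(b) and $2\lambda\le\beta$,

$$|Y_\psi-\psi(S)|_F\le\Delta,\qquad|Y_\psi-C|_F\le\Delta. \tag{4}$$

Note also that $\Delta^2=\frac9{16}\gamma\eta N$.

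*The second estimate.* The matrices $Y_\varphi$ are independent of $\hat C'$. Apply Definition 4 to each $Y_\varphi-Y_\psi$, with $t=M+\ln m$.

We have $1\le M\le N$. From $L\sigma\le2$ and $\ln(2/\sigma)\le1/\sigma$ we also get $M\le18K/(\sigma\lambda)\le\lambda^{-2}$. Therefore

$$t/n\le\lambda^2M/8\le\min(1,\ \lambda^2N/8),$$

and so $\sqrt{t/n}+t/n\le\lambda\sqrt N\le\Delta$. With probability at least $1-2/m$, we conclude that

$$|\langle Y_\varphi-Y_\psi,\hat C'-C\rangle|\le\Delta\,|Y_\varphi-Y_\psi|_F\quad\text{for all }\varphi\in\mathcal F. \tag{5}$$

*The chosen candidate.* Let $\varphi$ be the filter chosen in Step 3, and put $r=|Y_\varphi-Y_\psi|_F$. Suppose that $T_\varphi$ misses $a$ related pairs and contains $b$ unrelated ones, so that $N_\varphi=N-a+b$. By (4) and (5),

$$|Y_\varphi-\hat C'|_F^2-|Y_\psi-\hat C'|_F^2=r^2+2\langle Y_\varphi-Y_\psi,\,Y_\psi-\hat C'\rangle\ge r^2-4r\Delta\ge r^2/2-8\Delta^2 .$$

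Since $\varphi$ did at least as well as $\psi$, (3) gives

$$r^2/2-8\Delta^2+\gamma(b-a)\le\gamma\eta N. \tag{6}$$

Now let $h=\varphi^{-1}\circ\psi$. By (4), $|Y_\varphi-\psi(S)|_F\le r+\Delta$. Applying Lemma 1(b) to $\varphi^{-1}$, we get

$$|T_\varphi-h(S)|_F\le K(r+\Delta).$$

By (2), at least $a-\eta N$ of the missed edges have $|h(S)_{ij}|>\tau$. Hence $2\tau^2(a-\eta N)\le2K^2(r^2+\Delta^2)$, that is,

$$r^2/2\ge2\gamma(a-\eta N)-\Delta^2/2 .$$

Substituting this into (6) yields

$$a+b\le3\eta N+\tfrac{17}2\,\Delta^2/\gamma\le8\eta N\le\delta N .\qquad\square$$

*Remark.* Step 1 is iterative soft thresholding [4]. Its error bound for the correct filter parallels the one known for the graphical lasso [18]. The new ingredient is (2), which controls all the incorrect filters. This is also the only place where the randomness of $S$ is used. On a forest whose weights are at least $\sigma$ in absolute value, (2) always holds, by Theorem 1(b) and (1).

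*Remark.* The model only has to hold approximately. For instance, $C-f(S)$ may be any matrix of norm at most $1$ and rank at most $\lambda^2N$, such as a background of broad topics.

### 4.3 Computational complexity

TF examines at most $e^M=(2/\sigma)^{O(K^6L/\delta^2)}$ filters. Each one costs $O(K^2\log(2KL/\delta))$ eigendecompositions. For fixed $K$, $L$ and $\delta$, the time is polynomial in $m$ and $1/\sigma$, with an exponent that does not depend on the degrees.

As an example, take any graph with maximum degree $d$ and no isolated terms. Give it zero diagonal and independent weights uniform in $[1/(2d),1/d]$. Then $\|S\|\le1$, and we may take $\sigma=1/(2d)$ and $L=3$. For fixed $K,\delta$ and large $m$, TF needs $O(d^2\log m)$ Gaussian documents and polynomial time, however fast $d$ grows with $m$.

## 5. HOW MANY DOCUMENTS ARE NEEDED

The next theorem shows that the dependence on $\sigma$ and $m$ cannot be improved. Its proof is a standard use of Fano's inequality, as in [22] and [19].

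**THEOREM 4.** *Let $d\ge1$ and $b\ge5000$ be integers, let $m=2db$, and let $0<\sigma\le1/d$. There is a distribution on $d$-regular graphs with the following property. Take independent weights uniform in $[0,\sigma]$, zero diagonal, and the known filter $f(x)=2+x$. Any algorithm that errs on at most $N/2$ pairs with probability at least $1/2$ needs at least $0.4\,\sigma^{-2}\ln(m/(2d))$ Gaussian documents.*

PROOF. Divide the terms into $d$ left and $d$ right blocks of size $b$. Join each left block to each right block by an independent uniform perfect matching. Then $N=d^2b$, and there are $(b!)^{d^2}\ge(b/e)^N$ equally likely graphs.

An output within $N/2$ pairs of one of these graphs has at most $3N/2$ edges. Such a graph is determined by the edges it shares with the output, together with one of at most $b$ partners for each of at most $N/2$ missing edges. So any output is close to at most $3^Nb^{N/2}$ of the graphs. Since $b\ge5000$, this is a fraction at most $b^{-N/4}$ of them.

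Fano's inequality for approximate recovery [19] states that if each output is acceptable for at most a fraction $\pi$ of equally likely hypotheses, then the success probability is at most $(\mathcal I+\ln2)/\ln(1/\pi)$. Here $\mathcal I$ is the mutual information between hypothesis and data. Thus

$$\mathcal I\ge\tfrac N8\ln b-\ln2\ge\tfrac N{10}\ln b .$$

On the other hand, $\|S\|\le1$. The Kullback–Leibler divergence of a document from the centered Gaussian with covariance $2I$ is therefore

$$\tfrac12\sum_k\big(\theta_k/2-\ln(1+\theta_k/2)\big)\le|S|_F^2/8\le N\sigma^2/4 .$$

With $n$ documents we get $\mathcal I\le nN\sigma^2/4$, and the claim follows. □

For fixed $\delta$ and large $N$, these instances satisfy Theorem 3 with $K=L=2$. The two bounds then agree up to a constant factor whenever, say, $d\le m^{0.99}$.

## 6. FIXED DIMENSIONS AND FIXED WEIGHTS

### 6.1 Truncation and rescaling

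Let $\mu_1\ge\dots\ge\mu_m>0$ be the eigenvalues of $C$. LSI at dimension $k$, with the singular vectors rescaled by a power $\kappa$ of the singular values, assigns the scores $\sum_{l\le k}\mu_l^\kappa u_{il}u_{jl}$. We say that it *fails* on a related pair if the score is not positive, or is below that of an unrelated pair sharing a term with it. The following theorem confirms, within our model, the claim of [2] that no choice of $k$ and $\kappa$ suffices.

**THEOREM 5.** *For every integer $q\ge1$ there are $\sigma>0$ and an 8-regular filter $f$ with the following property. For every $m$ divisible by $3q$ there is a $\sigma$-smooth forest with positive weights and $\|S\|\le1$ on which LSI, given $C=f(S)$ exactly, fails for at least a fraction $1-1/q$ of the related pairs, for every $k$ and every real $\kappa$.*

PROOF. On three terms $a,b,c$ consider the path

$$S_0=\begin{bmatrix}0&2&0\\2&-7&2\\0&2&0\end{bmatrix}.$$

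Its eigenvalues are $1,0,-8$, with eigenvectors $(2,1,2)$, $(1,0,-1)$ and $(1,-4,1)$. The curve of each related pair is $(2/9,\,2/9)$. The curve of the unrelated pair $a,c$ is $(4/9,\,-1/18)$.

Put $s=10q+2$. Let $S$ consist of $q$ equally large groups of disjoint paths, where group $l\in\{1,\dots,q\}$ contains copies of $(S_0+10lI)/s$. Let $f$ map the eigenvalues $(10l+1,\,10l,\,10l-8)/s$ to $(10l+3,\,10l+1,\,10l)/s$. Interpolate linearly, and use slope $1$ outside. The slopes are $1/8$, $1$, $2$ and $7$, and $f(0)=8/s$.

The groups have spectra in disjoint intervals, so truncation at $k$ splits at most one group. In a discarded group all scores are zero. In a path of a retained group, let $\nu_1>\nu_2>\nu_3$ be the eigenvalues of $C$. By (1), a score is the sum of the two values of the curve with weights $w_1=\nu_1^\kappa-\nu_2^\kappa$ and $w_2=\nu_2^\kappa-\nu_3^\kappa$.

If $\kappa\le0$, the related pairs have scores at most zero. If $\kappa>0$, the convexity of $y\mapsto e^{\kappa y}$ gives

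$$\frac{w_1}{w_2}\ge\frac{\ln(\nu_1/\nu_2)}{\ln(\nu_2/\nu_3)}\ge\frac{20l}{10l+3}>\frac54 .$$

The unrelated pair then beats both related pairs, by $\frac29w_1-\frac5{18}w_2>0$.

Finally, add to each edge weight an independent number uniform in $[0,\sigma]$. The argument used only finitely many strict inequalities between eigenvalues and curve values, none involving $k$, $\kappa$ or $m$. These persist for small $\sigma$, and so does $\|S\|\le1$. □

On these collections the one-sidedness test makes no error at all, and Theorem 3 applies once $m$ is large.

### 6.2 Weights that are not random

Take the unperturbed example with $q=1$. The graph of $S$ consists of $m/3$ paths. In $C=f(S)$ the entry of each pair $a,c$ is $(2\cdot\frac49-\frac1{18})/s\ne0$, so the graph of $C$ consists of $m/3$ triangles. But $C$ also arises from the thesaurus $C/2$, which has norm less than $1$, and the filter $2x$.

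The two graphs differ in $m/3$ pairs. Any output therefore errs on at least $m/6$ pairs for one of them, even if $C$ is known exactly. So Theorem 3 is false for arbitrary fixed weights. The example also exhibits related pairs, in the thesaurus $C/2$, whose curves change sign.

### 6.3 Edges versus weights

TF outputs only a graph, and in general the weights cannot be recovered. If $G$ is a disjoint union of cliques, every $h(S)$ is supported on the same cliques, and for strictly increasing $h$ it explains $C$ as well as $S$ does. This fits the finding of [2] that a 0–1 notion of relatedness did better than the fractional scores of LSI.

## 7. CONCLUSIONS AND OUTLOOK

When co-occurrence is an increasing function of a thesaurus, the curves of relatedness scores do not depend on that function. A one-sided curve certifies a direct relation, and on forests every direct relation is certified. For regular filters and random weights, almost all of an arbitrary, sufficiently large graph can be recovered by weighting all dimensions and preferring the sparsest result. The number of documents has the same worst-case order as for a known filter.

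The constants in Theorem 3 are large, and we have not tested TF on real collections. It would be useful to replace the enumeration of filters by a method that is also polynomial in $K$, $L$ and $1/\delta$. Our model takes the term weighting as given and treats relatedness as symmetric. Unknown term weights, and the asymmetric relations proposed in [2], are not covered by the proof of Theorem 2.
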